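# Anti-phase synchronization between attractively coupled groups of noisy excitable elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two identical groups of globally coupled noisy active rotators must synchronize in phase when every coupling is an attractive sine without phase lag. For infinite groups and weak external coupling, we prove that they need not. The nonlinear Fokker–Planck equation of one group has nondegenerate Bogdanov–Takens points, some of them in the excitable regime. Sufficiently near these points, every bifurcating collective oscillation, from the Hopf bifurcation to the homoclinic one, has a collective phase coupling function of anti-phase type. We also follow the Hopf line when the natural frequency $\omega$ is small compared with the noise intensity $D$, in which case the rotators are oscillatory. Along this line the collective phase lag takes every value in $[0,\pi)$, and the coupling changes type where the collective frequency satisfies $\Omega^2\simeq5\omega^3/(6D)$. The proofs use no closure of the moment hierarchy.

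## I. Introduction

Noise and mutual coupling can make a population of excitable elements oscillate, although each element alone would rest. The standard example is the active rotator model of Shinomoto and Kuramoto [1]. Its bifurcation diagram, including a Bogdanov–Takens (BT) point, is known from numerical work and moment closures [2–4], and a noiseless analogue has been analyzed with the Ott–Antonsen ansatz [5]. For the noisy model, Giacomin *et al.* [6] proved that collective oscillations exist when the intrinsic dynamics are slow enough for the motion to reduce to an invariant circle.

Kawamura, Nakao, and Kuramoto [7] derived the collective phase coupling function $\gamma$ between two such populations. They took all microscopic couplings to be $-\sin(\phi-\phi')$ and observed that $\gamma$ nevertheless contains higher harmonics. This raises a question: can the distortion be strong enough to turn attraction into repulsion?

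Two limiting cases suggest that it cannot. Without noise, two fully synchronized rotating groups behave as two attractively coupled rotators, whose in-phase state is stable. For noisy phase oscillators, effective anti-phase coupling is known [8,9], but it relies on a microscopic phase lag $\alpha$. With equal internal and external lags, the condition at onset is $\tan^2\alpha>2$.

In this paper we prove that the reversal does occur in the model of Ref. [7], on an open set of parameters for which the elements are excitable. To do so we establish BT points of the full Fokker–Planck equation, which to our knowledge had not been done rigorously. We also locate the boundary of the effect on the Hopf line for small $\omega/D$.

The mechanism is related to the dephasing of oscillators near a saddle, found by Han, Kurrer, and Kuramoto [10], and to the instabilities of almost homoclinic oscillations studied by Coullet, Risler, and Vandenberghe [11]. Whether such dephasing occurs depends on the sign of a coupling coefficient. Here we determine that sign for the Fokker–Planck equation, and we control $\gamma$ at all phase differences along the whole family of cycles.

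Section II gives the formulation and the results. Section III treats $\gamma$ near a general BT point, and Sec. IV verifies the hypotheses for active rotators. Section V treats the Hopf line, and Sec. VI concludes. The appendices contain the elementary estimates (App. A) and a normal form coefficient (App. B).

## II. Formulation and results

### A. Langevin-type equations and their moment hierarchy

For $(\sigma,\tau)=(1,2)$ or $(2,1)$, the model is

$$\dot\phi_j^{(\sigma)}=\omega-r\sin\phi_j^{(\sigma)}-\frac1N\sum_l\sin(\phi_j^{(\sigma)}-\phi_l^{(\sigma)})-\frac\epsilon N\sum_l\sin(\phi_j^{(\sigma)}-\phi_l^{(\tau)})+\sqrt D\,\xi_j^{(\sigma)} .$$

The noises are independent, white, and Gaussian, with correlation $2\delta(t-t')$. The rotators are excitable when $r>\omega$.

We work throughout with the nonlinear Fokker–Planck equation of the limit $N\to\infty$, and measure time in units of $1/D$. The moments $A_n=\int e^{in\phi}f^{(\sigma)}d\phi$, with $A_0=1$, obey

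$$\frac{\dot A_n}{n}=-(n-iw)A_n+hA_{n-1}-\bar hA_{n+1},\qquad h=\rho+kA_1+\epsilon kA_1^{(\tau)},\tag{1}$$

where

$$w=\omega/D,\qquad k=1/(2D),\qquad \rho=r/(2D).$$

This is a semilinear parabolic equation whose nonlinearity is smooth from $H^1$ to $L^2$, so invariant manifold theory applies [12].

### B. Collective phase coupling function

Let $f_0(\Theta)$ be a hyperbolic stable periodic solution for $\epsilon=0$, with first moment $A_1(\Theta)$. Let $u_0^*$ be the periodic adjoint solution normalized by $u_0^*\cdot\partial_\Theta f_0=1$. Write $\hat B(f)\eta$ for the change in $\dot f$ caused by an increment $\eta$ of $h$. Up to the unit of time, the coupling function of Ref. [7] is

$$\gamma(\Theta)=k\left\langle u_0^*(\vartheta+\Theta)\cdot\hat B\big(f_0(\vartheta+\Theta)\big)A_1(\vartheta)\right\rangle,\tag{2}$$

where the brackets average over $\vartheta$. To first order, the collective phase difference obeys $\dot\psi=\epsilon\gamma_a(\psi)$, with $\gamma_a(\psi)=\gamma(\psi)-\gamma(-\psi)$.

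We say that $\gamma$ is of *anti-phase type* if

$$\gamma'(0)>0,\qquad\gamma'(\pi)<0,\qquad\gamma_a>0\ \text{ on }(0,\pi).\tag{3}$$

Persistence of normally hyperbolic manifolds and averaging [12,13] then give the following for small $\epsilon>0$. The two groups have an attracting invariant torus with exactly two periodic orbits. The in-phase orbit is unstable, and the anti-phase orbit attracts the rest of the torus. For small $\epsilon<0$ the roles are exchanged.

### C. Results

**Theorem 1.** *For every $y\in(0,1/3]$ there are $\omega,r,D>0$ at which a single group has a nondegenerate BT point with $|h|^2=y$. For $y=1/3$ this point satisfies $r>\omega$. The nearby parameters between its Hopf and homoclinic surfaces form a nonempty open set, on which there is a small hyperbolic stable collective oscillation. Sufficiently near the BT point, these oscillations have the following properties.*

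*(i) The function $\gamma$ is of anti-phase type.*

*(ii) Suppose that the parameters tend to the BT point while the rescaled period $T$ of Sec. III tends to a finite limit. Write the limit as $4(1-m+m^2)^{1/4}K(m)$, where $0\le m<1$ and $K$ is the complete elliptic integral. Then, in $C^1$,*

$$\frac{\gamma(\Theta)-\gamma(0)}{\gamma'(0)}\to\frac{\sum_{n\ge1}n^3\sinh^{-2}(n\kappa)\sin n\Theta}{\sum_{n\ge1}n^4\sinh^{-2}(n\kappa)},\qquad\kappa=\frac{\pi K(1-m)}{K(m)}.\tag{4}$$

*For $m=0$ the limit is $\sin\Theta$.*

*(iii) Consider a medium in which $h=\rho+k\,\mathcal G*A_1$, where $\mathcal G$ is any even probability density on $\mathbb R^d$. Its spatially uniform oscillation is linearly unstable to all sufficiently long waves.*

**Theorem 2.** *Fix a sufficiently small $w=\omega/D>0$. The Hopf line that starts at $r=0$, $D=1/2$ is supercritical and ends at a BT point. As the oscillation shrinks to a point of this line,*

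$$\gamma'(\Theta)\to-c\cos(\Theta+\alpha),\qquad c>0 .$$

*The lag $\alpha$ is continuous along the line, equals $0$ at $r=0$, and tends to $\pi$ at the BT point.*

*Let $\Omega$ be the Hopf frequency in the original time unit. For each $\eta>0$ and all sufficiently small $w$, we have $\cos\alpha>0$ where $(\Omega/\omega)^2>(\frac56+\eta)w$, and $\cos\alpha<0$ where $(\Omega/\omega)^2<(\frac56-\eta)w$.*

### D. Reduction to a center manifold

Consider a stationary density whose linearization has a two-dimensional center subspace and otherwise stable spectrum. Let $M$ be the feedback operator $u\mapsto\hat Bu_1$, where $u_1$ is the first moment of $u$, compressed to that subspace by the spectral projection.

**Lemma 1.** *Let $X_0(\Theta)$ be hyperbolic stable cycles on the center manifold, with planar phase sensitivity functions $Z(\Theta)$. As the cycles and the parameters tend to the stationary point, uniformly in $\Theta$,*

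$$\gamma'(\Theta)/k=-\langle Z(\vartheta+\Theta)\cdot MX_0'(\vartheta)\rangle+o(1)\,\langle|Z(\vartheta+\Theta)|\,|X_0'(\vartheta)|\rangle.\tag{5}$$

*Proof.* Use coordinates $(X,W)$ in which the center manifold is $W=0$ and carries the flow $\dot X=F(X)$. Along the cycle, the variational equation is triangular:

$$\dot\xi=DF\,\xi+\hat C(t)W,\qquad\dot W=\hat J(t)W .$$

As operators on $H^1$, $\hat C$ tends to zero and $\hat J$ differs from the stable part of the stationary linearization by $o(1)$. The propagator $\Phi(t',t)$ of $\hat J$ therefore has norm at most $C(t'-t)^{-1/2}e^{-c(t'-t)}$ from $L^2$ to $H^1$. The periodic adjoint solution is $(Z,Z_W)$, where

$$Z_W(t)=\int_t^\infty Z(t')\hat C(t')\Phi(t',t)\,dt'.$$

Since $DF$ is close to a matrix with imaginary spectrum, $|Z(t')|\le Ce^{c(t'-t)/2}|Z(t)|$. Hence $\|Z_W(t)\|=o(|Z(t)|)$.

Differentiating Eq. (2) replaces $A_1$ by $-A_1'$. Along the cycle, $\hat B$ and the derivatives of the coordinate maps converge to their stationary values. This gives Eq. (5). ∎

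## III. Collective phase coupling near a Bogdanov–Takens point

This section shows that near a BT point with stable cycles, the single inequality $M_{21}>0$ implies Eqs. (3) and (4).

### A. Rescaled equation

Write the planar flow as $\dot x_1=x_2$, $\dot x_2=g(x_1,x_2)$. Let $a$ and $b$ be the coefficients of $x_1^2$ and $x_1x_2$ in $g$ at the BT point. The point is *nondegenerate* if $ab\ne0$ and the map from state and parameters to $(F,\operatorname{tr}DF,\det DF)$ is a submersion. We assume $ab<0$. Multiplying both coordinates by one constant, which leaves $M$ unchanged, we set $a=-1$.

We use the BT theorem in the following form [14]. A small cycle exists precisely between the Hopf and homoclinic surfaces. It is unique, hyperbolic, and stable; it surrounds a focus and coexists with a saddle. Put the saddle at the origin, let $\delta^2=\partial g/\partial x_1$ there, set $x_1=\delta^2x$, and use $\delta t$ as time. Then

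$$\ddot x=x-x^2+\delta(\nu+bx)\dot x+O(\delta^2).\tag{6}$$

Cycles exist on a bounded interval of $\nu$ that has the Hopf value as one endpoint. As $\delta\to0$ they approach the compact level curves of

$$H=\tfrac12\dot x^2-\tfrac12x^2+\tfrac13x^3,\qquad-\tfrac16\le H\le0,\quad x\ge0 .$$

**Proposition 1.** *At a nondegenerate BT point with $ab<0$ and $M_{21}>0$, statements (i) and (ii) of Theorem 1 hold.*

The proof occupies the rest of this section. Let $X=(x,\dot x)$ be the cycle of Eq. (6), with period $T$ and with $x$ maximal at $t=0$. Let $Q$ be the periodic adjoint solution with $Q\cdot\dot X=1$. The rescaling multiplies $M_{21}$ by $1/\delta$ and leaves the other entries bounded. For $\Theta=2\pi s/T$, Eq. (5) therefore becomes

$$\frac{\delta T}{kM_{21}}\gamma'(\Theta)=-\int_0^TQ_2(t+s)\dot x(t)\,dt+o(1)\int_0^T|Q(t+s)||\dot X(t)|\,dt.\tag{7}$$

Let $\mu\in(0,1)$ and $T'$ be the derivatives of the return map and the return time on the section $\dot x=0$. The variational solution with $\xi(0)=(1,0)$ satisfies $\xi(T)=\mu\xi(0)-T'\dot X(0)$. Since $Q\cdot\xi$ is constant,

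$$Q_1(0)=-\frac{T'}{1-\mu},\qquad Q_2(0)=\frac1{\ddot x(0)}.\tag{8}$$

It suffices to treat sequences of parameters that tend to the BT point and along which $T$ converges, possibly to infinity.

### B. Bounded periods

Let $R$ be the distance from the focus to $X(0)$, so that $|\ddot x(0)|\asymp R$. We claim that

$$T'\ge cR,\qquad1-\mu\le C\delta R^2.\tag{9}$$

The Hamiltonian period has positive derivative by Chicone's criterion [15]. That criterion requires convexity of the potential, measured from its minimum, divided by the squared force; here this ratio is $1/(3x)+1/(6x^2)$. The divergence of Eq. (6) is $O(\delta)$. This proves the claim when $R$ stays away from zero.

Now let $R\to0$, and write the divergence as $\delta\,d(X)$. The integral of $d$ over the interior of the cycle vanishes, so $d=O(R)$ at the focus. The cycle is thus within $O(R^2)$ of a harmonic motion centered at the focus. The vanishing integral then improves the bound at the focus to $d=O(R^2)$, and consequently $\log\mu=\delta\int d\,dt=O(\delta R^2)$.

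As a function of the distance from the focus, the return time converges in $C^2$ to the Hamiltonian period $2\pi(1+\frac5{12}R^2+\cdots)$. In polar coordinates its derivative at distance zero vanishes when the trace does, so this derivative is $O(\delta R^2)$. Hence $T'\ge cR$, and Eq. (9) follows.

Equations (8) and (9) give $Q(0)/|Q(0)|\to(-1,0)$. Since $\nabla H$ solves the limiting adjoint equation, both $-Q_2$ and $\dot x$ converge, after positive normalizations, to the velocity of the Hamiltonian orbit. If $R\to0$, the normalized orbit is $\cos t$. By Eq. (7), a positive multiple of $\gamma'$ converges uniformly to

$$\mathcal C(s)=\int_0^T\dot x(t+s)\dot x(t)\,dt .$$

The limiting $x$ is even and decreases on $(0,T/2)$. Hence $\mathcal C(0)>0>\mathcal C(T/2)$, and for $0<s<T/2$,

$$\int_0^s\mathcal C=\int_0^{T/2}[x(s-t)-x(s+t)]\,|\dot x(t)|\,dt>0.\tag{10}$$

This proves Eq. (3) along the sequence.

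The limiting orbit is an affine function of $\operatorname{dn}^2(2Kt/T\,|\,m)$, with $T=4(1-m+m^2)^{1/4}K(m)$. Its Fourier coefficients are proportional to $n/\sinh n\kappa$. Substituting them into $\mathcal C$ gives Eq. (4).

### C. Unbounded periods

If $T\to\infty$, the cycle converges locally to the homoclinic orbit $x_h=\frac32\operatorname{sech}^2(t/2)$. The saddle has eigenvalues $\lambda_+$ and $-\lambda_-$, with $\lambda_\pm\to1$. By hyperbolicity, on $[0,T]$ we have $|X|\le C\varrho$, where $\varrho=e^{-t/2}+e^{-(T-t)/2}$.

The integral of $\varrho$ is bounded uniformly in $T$. Levinson's asymptotic integration of the variational and adjoint equations therefore gives

$$\dot X=-C_1e^{-\lambda_-t}[e_-+O(\varrho)]+C_2e^{-\lambda_+(T-t)}[e_++O(\varrho)],$$

$$Q/|Q(0)|=C_3e^{-\lambda_+t}[e_+^*+O(\varrho)]-C_4e^{-\lambda_-(T-t)}[e_-^*+O(\varrho)].$$

Here $e_\pm$ are right eigenvectors of the saddle with first component $1$, and $e_\pm^*$ are left eigenvectors with second component $1$. The $C_j$ are bounded, because the left sides are bounded within any fixed distance of $t=0$ and $t=T$.

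Any limit of $Q/|Q(0)|$ is thus an adjoint solution along $x_h$ that decays in both time directions. It is a multiple of $\nabla H$, so $Q(0)/|Q(0)|\to(\pm1,0)$ along a subsequence. Together with Sec. III B, this shows that $Q_1(0)\neq0$ for all cycles near the BT point. Each cycle can be continued in $\nu$ to the vicinity of the Hopf surface, where $Q_1(0)<0$. Hence the sign is negative. Since $\dot x_h\sim\mp6e^{-|t|}$ as $t\to\pm\infty$, all four $C_j$ have positive limits.

For bounded $s$, dominated convergence in Eq. (7) gives the autocorrelation of $\dot x_h$, to which the argument of Eq. (10) applies. Thus, for any fixed $s_0$, eventually $\gamma'(0)>0$ and $\gamma_a>0$ for $0<s\le s_0$.

Next suppose that $s$ and $s'=T-s$ are both large. Split the first integral in Eq. (7) at $t=s'$ and insert the two expansions. After division by $|Q(0)|$, the first term of Eq. (7) equals

$$-[C_2C_3\,s+O(1)]e^{-\lambda_+s}-[C_1C_4\,s'+O(1)]e^{-\lambda_-s'} .$$

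The same calculation bounds the error term by $o(1)(se^{-\lambda_+s}+s'e^{-\lambda_-s'})$. Hence $\gamma'<0$ on $s_0\le s\le T-s_0$ for a fixed large $s_0$. Since $\gamma_a(\pi)=0$, it follows that $\gamma_a>0$ for $s_0\le s<T/2$. This completes the proof of Proposition 1. ∎

## IV. Bogdanov–Takens points of globally coupled active rotators

We now prove Theorem 1 by checking the hypotheses of Proposition 1 for Eq. (1).

### A. Stationary solution and its characteristic function

Following the continued-fraction method [16], define

$$p_n(\lambda)=\frac1{\lambda/n+n-iw+y\,p_{n+1}(\lambda)},\qquad q_n=p_n(0).$$

The stationary density in the constant field $h=\sqrt y$ has moments $A_n=h^nq_1\cdots q_n$. After a rotation of $\phi$, it solves Eq. (1) with $\epsilon=0$ and

$$\rho^2=y\,|1-kq_1|^2.\tag{11}$$

We therefore label stationary solutions by $(y,w,k)$. Changing $k$ at fixed $(y,w)$ changes the linearization by a multiple of the feedback operator of Sec. II D.

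An eigenfunction with moments $u_n$, where $u_0=0$, satisfies for $n\ge1$

$$(\lambda/n+n-iw)u_n=h(u_{n-1}-u_{n+1})+ku_1A_{n-1}-ku_{-1}A_{n+1}.$$

Multiply this equation by $(-h)^{n-1}p_2\cdots p_n$ and sum over $n$. All $u_n$ with $n\ge2$ cancel, leaving $Gu_1+kVu_{-1}=0$, where

$$G=\lambda+1-iw+yp_2-kU,$$

$$U=\sum_{j\ge0}(-y)^j\,p_2\cdots p_{j+1}\,q_1\cdots q_j,\qquad V=y\sum_{j\ge0}(-y)^j\,p_2\cdots p_{j+1}\,q_1\cdots q_{j+2}.\tag{12}$$

The eliminated block is invertible for $\operatorname{Re}\lambda>-4$, since its diagonal has positive real part and its off-diagonal part is skew. In this half-plane the eigenvalues, with algebraic multiplicity, are therefore the zeros of

$$\Delta(\lambda)=G(\lambda)\overline{G(\bar\lambda)}-k^2V(\lambda)\overline{V(\bar\lambda)}.$$

The differences $d_n=q_n-q_{n+1}$ satisfy

$$d_n=q_nq_{n+1}(1-yd_{n+1}).\tag{13}$$

Iterating this identity gives $V(0)=1-U(0)=yd_1$. We write

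$$v=yd_1,\qquad\beta=\arg v,\qquad S=k-1/q_1,$$

so that $G(0)=kv-S$. The functions $e_n=-\partial_y\log p_n$ satisfy Eq. (13) with $p$ in place of $q$. Hence $\partial_yq_n=-q_nd_n$, and Eq. (11) gives

$$\partial_y\rho^2=|q_1|^2\Delta(0).\tag{14}$$

### B. Existence of a double zero

We restrict the parameters to

$$0<y\le1/3,\qquad0\le w\le0.3,\qquad1\le k\le1.4.\tag{15}$$

With primes denoting $\lambda$-derivatives at $\lambda=0$, define

$$\theta=\arg G'+\arcsin\frac{k\operatorname{Re}(e^{-i\beta}V')}{|G'|}.$$

Appendix A shows that on the domain (15),

$$0.36y\le|v|\le0.132,\qquad0\le\beta\le0.45,\qquad|\theta|\le0.335y,\tag{16}$$

and that $|q_1|^{-2}\le1.4512$, $0<\operatorname{Re}q_2\le\frac12$, and $0\le\operatorname{Im}q_2\le w/4$. In particular, $k|v|\le0.185$ and $|\theta|\le0.112$.

The definition of $\theta$ ensures that $\Delta(0)=\Delta'=0$ whenever

$$G(0)=-ik|v|e^{i\theta}.\tag{17}$$

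The real and imaginary parts of $G(0)+ik|v|e^{i\theta}$ are

$$1-k+y\operatorname{Re}q_2+k|v|(\cos\beta-\sin\theta),\qquad-w+y\operatorname{Im}q_2+k|v|(\sin\beta+\cos\theta).$$

The first is positive at $k=1$ and at most $-0.4+\frac16+0.185\times1.112<0$ at $k=1.4$. The second is positive at $w=0$ and at most $-0.275+0.185\times1.45<0$ at $w=0.3$. By the Poincaré–Miranda theorem, Eq. (17) has an interior solution $(w,k)$ for every $y\in(0,1/3]$.

### C. Sign of the coupling and nondegeneracy

Appendix A shows that at any such solution $\Delta=\lambda^2E(\lambda)$, where $E(0)>0$ and $E$ has no zero with $\operatorname{Re}\lambda\ge0$. Since $v\ne0$, the double eigenvalue has only one eigenvector.

For nearby $(y,w,k)$, let $\Sigma$ and $\Pi$ be the sum and product of the two critical eigenvalues. Equation (17) gives the key identity

$$E(0)\,\partial_k\Pi=\partial_k\Delta(0)=-2k|v|\,\big[\sin\theta+|v|+|v|\sin(\beta-\theta)\big].\tag{18}$$

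The bracket is clearly positive if $\theta\ge0$. If $\theta<0$, it is positive because $|\theta|<|v|$ and $\sin(\beta-\theta)\ge0$, by Eq. (16). In the Jordan basis we have $\partial_k\Pi=-M_{21}$, and therefore

$$M_{21}>0 .$$

Appendix A supplies three more signs:

$$\partial_y\Pi<0,\qquad\partial_y\Sigma<0,\qquad\partial_k\Sigma>0.\tag{19}$$

Vary $y$ at fixed $(w,k)$. At the double zero $\partial_y\rho=0$ by Eq. (14), while $|h|$ changes. The stationary density thus moves along the null vector, and $\partial_yx_1\ne0$. Since

$$\partial_y\Pi=-2a\,\partial_yx_1,\qquad\partial_y\Sigma=b\,\partial_yx_1,$$

we obtain $ab<0$.

Differentiating the equilibrium condition twice gives $2a(\partial_yx_1)^2+(\partial_\rho g)\,\partial_y^2\rho=0$. Hence $\partial_\rho g\ne0$, and $F$ is a submersion. On its zero set, $(\Sigma,\Pi)$ has rank two, because

$$\partial_y\Sigma\,\partial_k\Pi-\partial_k\Sigma\,\partial_y\Pi>0 .$$

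The BT point is therefore nondegenerate, and Proposition 1 gives (i) and (ii).

For (iii), a perturbation with wave vector $\mathbf q$ obeys the linearized single-group equation with the feedback multiplied by the Fourier transform $\hat{\mathcal G}(\mathbf q)$. As for phase oscillators [8], the simple Floquet exponent $0$ moves to

$$(1-\hat{\mathcal G})\,\gamma'(0)+O\big((1-\hat{\mathcal G})^2\big).$$

This is positive for small $\mathbf q\ne0$.

### D. Excitability

Let $y=1/3$. Equation (17) states that $S=k|v|(e^{i\beta}+ie^{i\theta})$, so $\arg S=\pi/4+(\beta+\theta)/2$. Moreover, $\operatorname{Im}S=w-y\operatorname{Im}q_2\ge11w/12$. By Eqs. (11) and (16),

$$\left(\frac r\omega\right)^2=\frac{8y|q_1|^2(\operatorname{Im}S/w)^2}{1+\sin(\beta+\theta)}\ge\frac{(8/3)(11/12)^2}{1.4512\,(1+\sin0.562)}>\frac{2.240}{2.225}>1 .$$

This completes the proof of Theorem 1. ∎

For orientation, an approximate solution of Eq. (17) places this point at $(\omega,r,D)\approx(0.087,0.101,0.378)$. These values are not used in the proofs.

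## V. Collective phase lag along the Hopf line

This section proves Theorem 2.

### A. Phase lag at a Hopf point

Write the normal form at a supercritical Hopf point as $\dot z=\lambda z-C(1+ic_2)|z|^2z$, with $C>0$. Set

$$\partial_k\lambda=\tfrac12(\partial_k\Sigma)(1+ic_1),\qquad c_1=\frac{\partial_k\Pi}{\sqrt\Pi\,\partial_k\Sigma}.$$

To leading order the asymptotic phase is $\arg z-c_2\log|z|$ [17]. Lemma 1 then gives

$$\gamma'(\Theta)\to-k\operatorname{Re}\big[(1-ic_2)\,\partial_k\lambda\;e^{-i\Theta}\big].$$

When $\partial_k\Sigma>0$, this has the stated form with

$$\alpha=\arctan c_2-\arctan c_1,\tag{20}$$

and $\cos\alpha$ has the sign of $1+c_1c_2$.

### B. Expansion about the uniform state

Near $(y,w,k)=(0,0,1)$, the functions $\Sigma$ and $\Pi$ are analytic and even in $w$. To first order, $G=\lambda+1-k-iw+y$ and $kV=y/2$. Hence

$$\Sigma=2(k-1-y)+O_2,\qquad\Pi=(k-1-y)^2+w^2-y^2/4+O_3,$$

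where $O_j$ denotes terms of degree at least $j$ in $(y,w,k-1)$. Put $y=2sw$. On the surface $\Sigma=0$,

$$\varpi^2\equiv\Pi/w^2=1-s^2+O(w),$$

with the error small in $C^1$. The Hopf line is thus $0\le s<s_*$, where $s_*=1+O(w)$, and on it $\varpi=\Omega/\omega$.

On $\Sigma=0$, the function $\partial_k\Pi$ is analytic in $(y,w)$, even in $w$, and zero at $y=0$. It therefore equals $c'y+c''y^2+O(y^3+yw^2)$. We find the constants from the solutions of Eq. (17). These satisfy $w,k-1=O(y)$. They also satisfy $\theta=O(y^2)$, because $\operatorname{Im}G'=O(yw)$ and $V'=O(y^2)$. Equation (18) gives $c'=0$ and $c''=-\frac12$, so

$$\varpi c_1=-w\,[s^2+O(w)].\tag{21}$$

On the center manifold of the uniform state, $A_2=A_1^2/2$ to leading order. With $A_1=\sqrt w\,Y$ and time $wt$, Eq. (1) on the Hopf line becomes

$$\dot Y=(2s+i)Y-\tfrac12|Y|^2Y+\rho w^{-3/2}+O(\sqrt w).\tag{22}$$

The error is small in $C^3$ on bounded sets, and the equilibrium satisfies $|Y_0|^2\to2s$. Appendix B shows that the bifurcation is supercritical and that, uniformly along the line,

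$$\varpi c_2=\frac{s(6-s^2)}{3(1+s^2)}+o(1).\tag{23}$$

At $r=0$, the frequency $w$ can be removed by a rotating frame, and reflection symmetry gives $c_1=c_2=0$. At the BT end, $c_1\to-\infty$ and $c_2\to+\infty$, so $\alpha\to\pi$. Finally,

$$\varpi^2(1+c_1c_2)=\varpi^2-w\left[\frac{s^3(6-s^2)}{3(1+s^2)}+o(1)\right].$$

This is positive unless $\varpi^2=O(w)$. In that case $s\to1$, and the bracket tends to $5/6$. Theorem 2 follows. ∎

## VI. Concluding remarks

We have shown that attractive coupling without phase lag can drive two noise-induced rhythms of excitable elements into anti-phase. Two effects combine near the BT point. A partially synchronized group responds anisotropically to a field, as measured by $v$, and by Eq. (18) this makes the external coupling act like a spring between the two rhythms. The period also increases with the amplitude, and for such oscillations a weak spring favors anti-phase motion.

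The results concern infinite groups, and the neighborhood in Theorem 1 is not quantified. In particular, they do not cover the values $\omega=0.50$, $r=0.52$ simulated in Ref. [7]. It remains open whether the sign in Eq. (18) persists at all BT points of the model, and whether the long-wave instability develops into turbulence, as it does for phase oscillators with a lag [18].

## Appendix A: Estimates for the characteristic function

All bounds refer to the domain (15).

### 1. Stationary quantities

Downward induction on truncated continued fractions gives

$$|q_n|\le\frac1n,\quad0\le\operatorname{Im}q_n\le\frac w{n^2},\quad0\le\arg q_n\le\frac wn,\quad|q_n|^{-2}\le\Big(n+\frac1{3(n+1)}\Big)^2+0.09 .$$

Thus $|q_1|^{-2}\le1.4512$, $|q_1|\ge0.83$, $|q_2|\ge0.468$, $\operatorname{Re}q_2\ge0.46$, and $\operatorname{Re}q_3\ge0.32$.

The identity $\operatorname{Im}q_n=|q_n|^2(w-y\operatorname{Im}q_{n+1})$ now gives $\operatorname{Im}d_1\ge0$ and $\operatorname{Im}d_2\ge0$. Hence $d_2\in[0.125,0.18]+i[0,0.075]$, and

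$$0.94\le|1-yd_2|\le1-0.12y,\qquad-0.027\le\arg(1-yd_2)\le0.$$

Also $|q_1q_2|^{-1}\ge|q_2|^{-1}+y\cos\arg q_2\ge2+1.3y$. Equation (13) then yields

$$0.36\le|d_1|\le\tfrac12,\qquad|v|\le0.132,\qquad0\le\beta\le0.45,\qquad\beta-\arg q_1\ge-0.027 .$$

### 2. Derivatives

The function $p_n$ has positive real part for $\operatorname{Re}\lambda>-n^2$. Its Herglotz representation gives

$$|p_n^{(j)}(0)|/j!\le n^{-2j}|q_n|.\tag{A1}$$

Each factor $p_n$ in Eq. (12) therefore has logarithmic derivative of modulus at most $\frac14$, and

$$|U'|\le\sum_j\frac{jy^j}{4\,j!(j+1)!}\le0.14y,\qquad|V'|\le\sum_j\frac{jy^{j+1}}{4(j+1)!(j+2)!}\le0.008y .$$

It follows that $|G'-1|\le y/8+k|U'|\le0.321y$. Hence $|G'|\ge0.893$, $|\arg G'|\le0.322y$, and $|\theta|\le0.335y$. This completes Eq. (16).

For $n\ge2$, the recursion for $e_n$ gives $|e_n(0)|\le\frac15$ and $|e_n'|\le\frac1{10}+\frac1{18}|e_{n+1}'|$, so $|e_n'|\le\frac18$. Let $P$ be a product of $y^l$, of $j$ factors $p_n$ with $n\ge2$, and of $j'$ factors $q_n$. Then

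$$y|\partial_yP'|\le|P(0)|\left[\frac j4\Big(l+\frac{j+j'}6\Big)+\frac j{24}\right].$$

Summing over the terms of $G$ and $V$ gives

$$|\partial_yG'|\le\tfrac16+1.4\times0.232<0.5,\qquad|\partial_yV'|\le0.03 .$$

### 3. The remaining spectrum

From now on assume Eq. (17), so that $|G(0)|=k|v|\le0.185$. Write $G=G(0)+\lambda+\tilde G$ and $kV=kv+\tilde V$.

By Eq. (A1), the Taylor series of $p_n$ is majorized by that of $(n-\lambda/n)^{-1}$. The sums of the moduli of the Taylor coefficients of $\tilde G$ and $\tilde V$ are therefore at most $\frac1{18}+1.4\times0.061<0.15$ and $0.005$, respectively. For $E=\sum_jE_j\lambda^j$, this gives

$$|E_0-1|+\sum_{j\ge1}|E_j|\le2(0.15)+0.15^2+2(0.185)(0.155)+0.005^2<0.38 .$$

Hence $E_0>0$, $|E_1|/E_0\le0.38$, and $E\neq0$ for $|\lambda|\le1$.

Now let $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1$. Then $|p_n|\le1/n$, and both $p_2$ and $q_2$ lie in the disk with diameter $[0,\frac12]$. Thus

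$$|\tilde G|\le\tfrac16+1.4\big(\tfrac16+0.02\big)<0.43,\qquad|kV|<0.25 .$$

It follows that $|G|>0.38>|kV|$, both at $\lambda$ and at $\bar\lambda$. Hence $\Delta(\lambda)\ne0$.

### 4. Proof of Eq. (19)

We have $\partial_yv=d_1\varsigma$ and $\partial_yG(0)=d_1(q_1^{-1}+k\varsigma)$, where

$$\varsigma=1-yq_1+\frac{yd_2}{q_1(1-yd_2)}.$$

The last term has modulus at most $0.084$. Hence $0.58\le|\varsigma|\le1.09$ and $|\arg\varsigma|\le0.32$. By Eq. (17),

$$-\frac{\partial_y\Delta(0)}{2k|v||d_1|}=k|\varsigma|\big[\cos\arg\varsigma+\sin(\arg\varsigma+\beta-\theta)\big]+\frac{\sin(\beta-\arg q_1-\theta)}{|q_1|}.$$

The right side is at least $0.58(0.949-0.432)-0.139/0.83>0$. Therefore $\partial_y\Pi<0$. The same bounds and Eq. (18) give $|\partial_y\Delta(0)|\le0.75$ and $|\partial_k\Delta(0)|\le0.14$.

At $\lambda=0$,

$$\tfrac12\partial_y\Delta'=\operatorname{Re}\big(\overline{\partial_yG}\,G'+\bar G\,\partial_yG'\big)-k^2\operatorname{Re}\big(\overline{\partial_yv}\,V'+\bar v\,\partial_yV'\big).$$

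The two terms of $\partial_yG=q_2(1-yd_2)+kd_1\varsigma$ have moduli at least $0.43$ and $0.2$. Their arguments differ from $\arg G'$ by at most $0.26$ and $0.88$. Hence

$$\tfrac12\partial_y\Delta'\ge0.893(0.43\cos0.26+0.2\cos0.88)-0.093-0.011>0.38 .$$

Similarly,

$$\tfrac12\partial_k\Delta'=-\operatorname{Re}(\bar UG'+\bar GU')-2k\operatorname{Re}(\bar vV')\le-0.746+0.011<-0.7 .$$

Finally, differentiate the Weierstrass factorization $\Delta=(\lambda^2-\Sigma\lambda+\Pi)E$ with respect to either parameter. At the double zero,

$$E_0\,\partial\Sigma=-\partial\Delta'+(E_1/E_0)\,\partial\Delta(0).$$

The bounds above give $\partial_y\Sigma<0<\partial_k\Sigma$.

## Appendix B: Hopf coefficient of the forced Stuart–Landau equation

Drop the error term in Eq. (22) and put $Y=Y_0(1+u)$. Then

$$\dot u=iu-s\bar u-s(u^2+2|u|^2+|u|^2u).$$

With $\varpi=\sqrt{1-s^2}$ and $\chi=s/(1+\varpi)$, substitute

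$$u=z-i\chi\bar z+h_{20}z^2+h_{11}|z|^2+\bar h_{02}\bar z^2+\cdots,\qquad\dot z=i\varpi z+\ell|z|^2z.$$

The quadratic terms give

$$ih_{11}-s\bar h_{11}=2s(1+\chi^2-i\chi),$$

$$i(2\varpi-1)h_{20}+sh_{02}=-s(1+2i\chi),\qquad sh_{20}+i(2\varpi+1)h_{02}=s(\chi^2-2i\chi).$$

Their solution satisfies

$$\operatorname{Re}h_{11}=\frac{s^2(1+\chi^2)}{\varpi^2},\qquad h_{20}+\chi^2h_{02}=\frac{s(1+\chi^2)^2}{3\varpi^2}\Big[-3s\varpi+i\big(3-\tfrac72s^2\big)\Big].$$

The resonant cubic terms in the equation for $u+i\chi\bar u$ give

$$(1-\chi^2)\ell=-s(1-\chi^4)-4s(1-\chi^2+i\chi)\operatorname{Re}h_{11}-2s(h_{20}+\chi^2h_{02}),$$

that is,

$$\ell=-s(1+\chi^2)\left[\frac{1+s^2}{\varpi^2}+i\,\frac{s(6-s^2)}{3\varpi^3}\right].$$

For the variable $Y-Y_0$ the coefficient is $\ell/(2s)$, which is regular and nonzero at $s=0$.

It remains to check uniformity as $\varpi\to0$. Write the flow as a second-order equation for the component of $Y-Y_0$ along $Y_0$. In that form, $\varpi^2$ times the real part and $\varpi^3$ times the imaginary part of the cubic coefficient are polynomials in the Taylor coefficients of the equation up to order three. They therefore converge uniformly as the error in Eq. (22) vanishes. The limit of the first is strictly negative on $0\le s\le1$. This proves supercriticality and Eq. (23).
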